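# Matrixizing vector data for the support matrix machine: the sharp price of the nuclear norm

Claude

*Autonomous unpublished manuscript*

**Abstract** The support matrix machine (SMM) penalizes the nuclear norm of its weight matrix. To run it on vector data, one must first place the $n$ features in a $d_1\times d_2$ grid, and the penalty depends on the placement. In this paper, we ask how small the penalty can be made when one placement has to serve $K$ arbitrary classifiers. We determine the order of the worst-case ratio between their total nuclear norm and their total Euclidean norm, for every $K$ and every shape. For $d\times d$ matrices it is $\max\{1,d^{1/2-2/K}\}$, up to absolute constants. Thus any four classifiers can be matrixized together at constant cost, and five cannot. For each $K\ge5$, the critical shape has a short side of order $n^{2/K}$, and there the ratio has order exactly $\sqrt{\log\log n}$. We also show that this ratio equals the worst-case factor by which the best matrixization increases the optimal SMM objective.

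**Keywords** Support matrix machine · Matrixization · Nuclear norm · Feature ordering · Bilinear projection

## 1 Introduction

A regularizer expresses a belief about the structure of a good classifier. The support matrix machine (SMM) of Luo et al. (2015) expresses the belief that the weight matrix has nearly low rank, by adding a nuclear norm to the objective of the support vector machine. For images or EEG recordings, the rows and columns come with the data. For vector data, the user has to invent them.

This step is called matrixization. Wang and Chen (2007) and Wang et al. (2013) found that the chosen shape affects accuracy. Ma and Chen (2019) applied SMM with bilinear projections to e-mail and protein features reshaped into $94\times50$ and $90\times60$ matrices. The advantage in accuracy that they saw on genuine matrix data disappeared, and they left the choice of matrixization aside.

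Choosing the positions of the features is known to help in related settings. Zhu et al. (2021) rearrange tabular features for convolutional networks, and Alexander et al. (2023) do so to reduce the entanglement of a data tensor. The closest work is that of Koike-Akino et al. (2026), who sort the entries of a weight tensor to expose low-rank structure. In the other direction, Tsakiris (2022) shows that a nontrivial permutation of the entries increases the rank of a generic low-rank matrix.

These works suggest a basic question. *How many unrelated classifiers can one matrixization make look structured to SMM?* We know of no earlier worst-case bound beyond the trivial one, by which the nuclear norm lies between $1$ and $\sqrt{\min(d_1,d_2)}$ times the Euclidean norm.

We show that the answer for square matrices is four, and we find the order of the loss for all numbers $K$ of classifiers and all shapes. Sorting and counting identify a critical shape, whose short side is $n^{2/K}$. Most of the work concerns what happens near this shape. For $K=4$ the critical shape is the square, and the loss stays bounded. For every $K\ge5$ a second obstruction appears and forces a loss of order $\sqrt{\log\log n}$.

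Several tools are borrowed. Our ordering is a form of the space-filling curve method (Platzman and Bartholdi 1989), and its rate is that of equal-weight quantization (Chevallier 2018). We use the adaptive partitions of Birman and Solomyak (1967), dyadic transport estimates as in Dereich et al. (2013), and the hyperplane codes of Charikar (2002). Our choice of a good scale is in the spirit of local entropy averages (Hochman and Shmerkin 2012).

Section 2 defines the problem and relates it to SMM. Section 3 develops the sorting construction. Section 4 states the bounds and combines them into the main theorem. Section 5 gives consequences, and Sect. 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Let $n=d_1d_2\ge2$ and $d_1\ge d_2$. Logarithms are to base 2. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$, and $a\asymp b$ if also $b\lesssim a$. The Euclidean, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

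An *array* $A$ is a matrix with entries in $\mathbb R^K$. Its coordinates form $K$ real matrices $A^{(k)}$, called slices. We put

$$\|A\|_F^2=\sum_k\|A^{(k)}\|_F^2,\qquad \|A\|_*^2=\sum_k\|A^{(k)}\|_*^2 .$$

Both are norms. The rank of an array is the largest rank of a slice, and $\varepsilon_r(A)$ is the Frobenius distance from $A$ to the arrays of rank at most $r$. Apply the Cauchy–Schwarz inequality to the singular values with indices in $(r,2r]$, and then Minkowski's inequality over the slices. This gives

$$\|A\|_*\le\|A\|_F+\sum_{r=1,2,4,\dots}\sqrt r\,\varepsilon_r(A).\tag{1}$$

Collections of points may contain repetitions. The *energy* of a collection is the sum of its squared norms. A *segment* of a list consists of consecutive terms.

### 2.2 Support matrix machine on matrixized data

A *matrixization* is one of the $n!$ maps $\mathcal M:\mathbb R^n\to\mathbb R^{d_1\times d_2}$ that write the coordinates into distinct positions. For a sample $S=\{(x_i,y_i)\}_{i=1}^N$ in $\mathbb R^n\times\{-1,1\}$, the optimal value of SMM on the matrices $\mathcal M(x_i)$ is

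$$F_{\mathcal M}(S)=\min_w\ \frac12\|w\|^2+\tau\|\mathcal M(w)\|_*+\frac CN\sum_{i=1}^N\{1-y_i\langle w,x_i\rangle\}_+ .$$

Let $F_0(S)$ be the value when the data are left as columns, so that the middle term is $\tau\|w\|$. Always $F_0(S)\le F_{\mathcal M}(S)$. In one-versus-rest or multi-task learning, several classifiers share the same $\mathcal M$.

**Definition 1** The *price of matrixization* for $K$ classifiers is

$$\Lambda_K(d_1,d_2)=\sup_{w_1,\dots,w_K}\ \min_{\mathcal M}\ \frac{\sum_k\|\mathcal M(w_k)\|_*}{\sum_k\|w_k\|},$$

where the vectors $w_k\in\mathbb R^n$ are not all zero.

The following theorem shows that this quantity measures the loss of SMM exactly, even though SMM may retrain its classifiers after matrixization.

**Theorem 1** *Taking the supremum over all $\tau,C>0$ and all samples $S_1,\dots,S_K$, we have*

$$\sup\ \min_{\mathcal M}\ \frac{\sum_kF_{\mathcal M}(S_k)}{\sum_kF_0(S_k)}=\Lambda_K(d_1,d_2).$$

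*Proof* See "Appendix 1". □

## 3 Matrixization by sorting

Attach to feature $i$ the point $(w_1(i),\dots,w_K(i))\in\mathbb R^K$. A matrixization arranges these $n$ points in an array whose slices are the matrices $\mathcal M(w_k)$.

Suppose that any $n$ points of energy $E$ have an arrangement with $\|A\|_*\le B\sqrt E$. Then $\Lambda_K\le B$. Indeed, applying the assumption to the vectors $w_k/\sqrt{\|w_k\|}$, with zero vectors left unchanged and omitted from the sums, gives

$$\sum_k\|\mathcal M(w_k)\|_*\le\Big(\sum_k\frac{\|\mathcal M(w_k)\|_*^2}{\|w_k\|}\Big)^{1/2}\Big(\sum_k\|w_k\|\Big)^{1/2}\le B\sum_k\|w_k\|.\tag{2}$$

We therefore study arrangements of points. In the rest of this section $K\ge4$.

### 3.1 Ordering the features

**Definition 2** A list in $\mathbb R^K$ is *$\rho$-ordered* if its diameter is at most $8\rho$ and, for every integer $i\ge1$, it can be cut into at most $(3\cdot2^i)^K$ segments of diameter at most $8\rho2^{-i}$.

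**Lemma 1** *Any finite collection in a ball of radius $\rho$ can be $\rho$-ordered. In a $\rho$-ordered list, the squared diameters of any $N$ disjoint segments have sum $\lesssim\rho^2N^{1-2/K}$.*

*Proof* Assume $\rho>0$. For $i\ge1$ choose a maximal $2^{-i}\rho$-separated subset $\mathcal N_i$ of the points. Comparing volumes gives $|\mathcal N_i|\le(3\cdot2^i)^K$, and for large $i$ it contains every distinct point. Link each point of $\mathcal N_{i+1}$ to a nearest point of $\mathcal N_i$, and list the leaves in depth-first order. The descendants of a point of $\mathcal N_i$ form a segment and lie within $2^{1-i}\rho$ of it.

For the second assertion, a segment of diameter greater than $8\rho2^{-i}$ must cross one of the cuts at level $i$. Hence the sum is at most

$$\sum_{i\ge1}(16\rho2^{-i})^2\min\{N,(3\cdot2^i)^K\}\lesssim\rho^2N^{1-2/K}.$$

The last step sums two geometric series, split at $3\cdot2^i=N^{1/K}$. □

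Now take $DM$ points of energy $E$, where $M\le D$, and sort them by decreasing norm. Let the block $Z_0$ consist of the first $D$ points. For $j\ge1$ put $s_j=2^{j-1}D$, and let $Z_j$ consist of the points at positions in $(s_j,2s_j]$. The last nonempty block may be incomplete. For each nonempty $Z_j$ with $j\ge1$, let $\rho_j$ be the norm at position $s_j$ and put $e_j=s_j\rho_j^2$.

The energy of $Z_j$ is at most $e_j$. Since $Z_{j-1}$ has at least $s_j/2$ points of norm at least $\rho_j$,

$$\sum_{j\ge1}e_j\le2E.\tag{3}$$

Reorder each $Z_j$, $j\ge1$, so that it is $\rho_j$-ordered. We call the result the *standard list*.

**Lemma 2** *Let $t\ge1$ and $1\le\ell\le D$. Take disjoint segments of the standard list that lie after position $Dt$ and have lengths in $[\ell/2,2\ell]$. Replacing each of their points by the first point of its segment causes total squared error $\lesssim(\ell/(Dt))^{2/K}E$.*

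*Proof* At most $2s_j/\ell$ segments lie inside $Z_j$. By Lemma 1 they contribute $\lesssim\ell\rho_j^2(s_j/\ell)^{1-2/K}=e_j(\ell/s_j)^{2/K}$. At most one segment starts in $Z_j$ and leaves it. It contributes at most $8\ell\rho_j^2\le8e_j(\ell/s_j)^{2/K}$. Only blocks with $2s_j>Dt$ occur, so (3) finishes the proof. □

### 3.2 The nuclear norm of a strip

**Lemma 3** *Let $t,q\ge1$ be integers with $t+q\le M$. Fill a $D\times q$ array $A$, row by row, with the terms $Dt+1,\dots,D(t+q)$ of the standard list. Then*

$$\|A\|_*\le\|A\|_F+O\big(\sqrt q\,(Dt)^{-1/K}\sqrt E\big).$$

*Proof* For $r<q$, divide the columns into $r$ nearly equal intervals. Replacing each column by the first column of its interval gives an array of rank at most $r$. Lemma 2 with $\ell=q/r$ gives $\varepsilon_r(A)\lesssim(rDt/q)^{-1/K}\sqrt E$. For $r\ge q$ we have $\varepsilon_r(A)=0$. Substitute these bounds into (1) and use $1/2-1/K\ge1/4$. □

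## 4 Theoretical results

We first prove two upper bounds and then two lower bounds. They involve the parameters

$$\kappa=\sqrt{d_2}\;n^{-1/K},\qquad L=\log\Big(2+\frac{\log n}{\log(2+1/\kappa)}\Big).$$

The first bound comes from joining $O(L)$ strips.

**Theorem 2** *Let $K\ge4$. Any $n$ points of $\mathbb R^K$ with energy $E$ have a $d_1\times d_2$ arrangement with $\|A\|_*\lesssim(\kappa+\sqrt L)\sqrt E$.*

*Proof* See "Appendix 2". □

The term $\sqrt L$ arises because the leading singular vectors of different strips need not be aligned. For four classifiers and square matrices, Theorem 2 gives only $\sqrt{\log\log n}$. To remove this factor, we align the blocks at a coarse scale. We then switch from sorting by columns to sorting by rows, at a scale where the points are locally almost uniform or are strongly concentrated.

**Theorem 3** *Any $n$ points of $\mathbb R^4$ with energy $E$ have a $d_1\times d_2$ arrangement with $\|A\|_*\lesssim\sqrt E$.*

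*Proof* See "Appendix 3". □

We next show that both terms of Theorem 2 are needed when $K\ge5$. Gaussian vectors force the first term.

**Theorem 4** *For every $K$ there are $w_1,\dots,w_K$ with $\sum_k\|w_k\|^2\le2Kn$ such that $\sum_k\|\mathcal M(w_k)\|_*\gtrsim\kappa K\sqrt n$ for every $\mathcal M$. In particular, $\Lambda_K(d_1,d_2)\gtrsim\kappa$.*

*Proof* See "Appendix 4". □

The second term is forced by a union of random Cantor sets of very different magnitudes. Any arrangement with a small nuclear norm must split them into many groups that occupy essentially disjoint rows and columns.

**Theorem 5** *For every $K\ge5$ there is $c_K>0$ such that $\Lambda_K(d_1,d_2)\ge c_K\sqrt L$ for all shapes.*

*Proof* See "Appendix 5". □

Together these bounds give the main result.

**Theorem 6** *The price of matrixization has the following order.*

1. *If $K\le4$, then $\Lambda_K(d_1,d_2)\asymp1$.*
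2. *If $K\ge5$, then $c'_K(\kappa+\sqrt L)\le\Lambda_K(d_1,d_2)\lesssim\kappa+\sqrt L$, where $c'_K>0$ depends only on $K$.*
3. *For all $K$ and $d$, with absolute constants,*
$$\Lambda_K(d,d)\asymp\max\{1,\ d^{1/2-2/K}\}.$$

*Proof* Always $\Lambda_K\ge1$. Part 1 follows from Theorem 3 and (2), after adding zero vectors if $K<4$. Part 2 follows from (2) and Theorems 2, 4 and 5. For a square and $K\ge5$ we have $\kappa=d^{1/2-2/K}\ge d^{1/10}\gtrsim\sqrt L$. Part 3 therefore needs only Theorems 2–4, whose constants are absolute. □

For fixed $K\ge5$ and $n\to\infty$, the price is thus bounded exactly when $d_2\le n^{2/K-\epsilon}$ eventually holds for some fixed $\epsilon>0$. When $d_2$ has order $n^{2/K}$, the price has order $\sqrt{\log\log n}$.

## 5 Consequences

### 5.1 Subspaces of classifiers

**Corollary 1** *Every subspace of $\mathbb R^n$ of dimension at most four has a $d_1\times d_2$ matrixization with $\|\mathcal M(w)\|_*\lesssim\|w\|$ for all its vectors. Some subspace of $\mathbb R^{d^2}$ of dimension at most five contains, for each $d\times d$ matrixization, a unit vector with $\|\mathcal M(w)\|_*\gtrsim d^{1/10}$.*

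*Proof* Apply Theorem 3 to an orthonormal basis and use the triangle inequality. For the second assertion, take the span of the vectors in Theorem 4 with $K=5$. □

A linear rule for five classes depends on only four differences of weight vectors. So if the layout was chosen using such a rule, a bounded ratio of nuclear to Frobenius norm for those differences is not in itself evidence of matrix structure in the data.

### 5.2 Bilinear projections

Ma and Chen (2019) compress a matrix $X$ to $\Phi_1X\Phi_2^T$. A suitable matrixization lets a very small projection of this form, adapted to the classifiers, retain all of them.

**Corollary 2** *Let $K\ge4$ and $w_1,\dots,w_K\in\mathbb R^{d^2}$. There are a $d\times d$ matrixization and matrices $V_k$ of rank at most three with*

$$\sum_k\|\mathcal M(w_k)-V_k\|_F^2\lesssim d^{-1/K}\sum_k\|w_k\|^2 .$$

*Moreover, there are $\Phi_1,\Phi_2$ with at most $2K+1$ and $K+2$ orthonormal rows, respectively, such that $\langle V_k,X\rangle=\langle\Phi_1V_k\Phi_2^T,\Phi_1X\Phi_2^T\rangle$ for all $k$ and $X$.*

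*Proof* Use the standard list with $D=M=d$, and let $q=\lfloor\sqrt d\rfloor$. Put $Z_0$ in the first column, fill the next $q$ columns row by row, and fill the rest column by column. Apply Lemma 2 with $(\ell,t)=(q,1)$ and with $(\ell,t)=(d,q+1)$. This gives approximations

$$V_k=a_k\mathbf 1_{\{1\}}^T+b_k\mathbf 1_{\{2,\dots,q+1\}}^T+\mathbf 1c_k^T$$

with the stated error. Let the rows of $\Phi_1$ span the $a_k$, the $b_k$ and $\mathbf 1$. Let those of $\Phi_2$ span the $c_k$ and the two indicator vectors. □

The relative error tends to zero when $K=o(\log d)$, and this range is optimal even if rank $o(d)$ is allowed. Indeed, if the vectors of Theorem 4 have rank-$r$ approximations with relative Frobenius error $\epsilon$, then $\kappa\lesssim\sqrt r+\epsilon\sqrt d$. That is, $\epsilon+\sqrt{r/d}\gtrsim d^{-2/K}$.

## 6 Conclusion

We have determined the order of the worst-case cost of the nuclear norm in SMM under the best matrixization. The findings are: (1) four classifiers can share a matrixization of any shape at constant cost; (2) for square matrices and $K\ge5$ the cost is $d^{1/2-2/K}$; (3) at the critical rectangular shape it is $\sqrt{\log\log n}$ for each $K\ge5$.

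The results concern training objectives, and we report no experiments. The constants are not optimized, and the last effect is purely asymptotic. The dependence of $c_K$ on $K$ and the corresponding problem for tensors remain open.

## Appendices

### Appendix 1: The Proof of Theorem 1

*Proof* Let $w_k$ attain $F_0(S_k)$, and choose the best $\mathcal M$ for these vectors. Evaluating the SMM objectives at them multiplies the sum of the middle terms by at most $\Lambda_K$ and leaves the other terms unchanged. Since $\Lambda_K\ge1$, the supremum is at most $\Lambda_K$.

Conversely, fix $w_1,\dots,w_K$. By continuity we may assume that none is zero. Let $S_k$ consist of the points $w_k/\|w_k\|^2\pm te$ with label $1$, where $e$ runs through an orthonormal basis of $w_k^\perp$, and their negatives with label $-1$. Put $\tau=t$ and $C=t^2$, and let $t\to\infty$.

The vector $w_k$ has zero hinge loss. Hence $\limsup F_0(S_k)/t\le\|w_k\|$, and $F_{\mathcal M}(S_k)/t$ is bounded. The minimizers $w$ for $F_{\mathcal M}(S_k)$ are therefore bounded, and their hinge loss tends to zero. Thus, for every basis vector $e$,

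$$\langle w,w_k\rangle/\|w_k\|^2\ge1+t|\langle w,e\rangle|-o(1).$$

Every limit point is consequently $aw_k$ with $a\ge1$, so $\liminf F_{\mathcal M}(S_k)/t\ge\|\mathcal M(w_k)\|_*$. There are finitely many $\mathcal M$, and the reverse inequality follows. □

### Appendix 2: The Proof of Theorem 2

*Proof* Use the standard list with $D=d_1$ and $M=d_2$. Put

$$\gamma=(2+1/\kappa)^{-1},\qquad x_0=1,\qquad x_{i+1}=\gamma x_i^{3/2},\qquad t_i=\lceil d_2x_i\rceil .$$

Let $I$ be the first index with $t_I=1$. Since $\log(1/x_i)\ge(3/2)^{i-1}\log(1/\gamma)$ for $i\ge1$, we have $I+1\lesssim L$.

Place $Z_0$ in the first column. For each $i<I$ with $t_i>t_{i+1}$, use the strip of Lemma 3 with $t=t_{i+1}$ and $q=t_i-t_{i+1}\le d_2x_i$. Its error coefficient satisfies

$$\sqrt q\,(Dt)^{-1/K}\le\kappa x_i^{1/2}x_{i+1}^{-1/4}=\kappa\gamma^{-1/4}x_i^{1/8}\le(2\kappa+1)2^{-i/8}.$$

These coefficients sum to $O(\kappa+1)$. The Frobenius norms of the first column and the strips sum to at most $\sqrt{(I+1)E}$. The triangle inequality gives the result. □

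### Appendix 3: The Proof of Theorem 3

*Proof* The theorem follows from this extraction statement.

**Claim** Let $D$ be a power of two and $M\le D$. From any $DM$ points of $\mathbb R^4$ with energy $E$, one can select points of energy at least $2^{-10}E$ that fill an array $A$ with $D$ rows and $\|A\|_*\lesssim\sqrt E$.

To deduce the theorem, fix $D$. Let $B\le\sqrt D$ be the best constant in Theorem 3 for all shapes $D\times M$ with $M\le D$. The points left by the Claim fill whole columns. Hence $B\le O(1)+\sqrt{1-2^{-10}}\,B$, and $B\lesssim1$.

For a general shape, use the binary expansions of $d_1$ and $d_2$ to cut the grid into rectangles of sizes $2^a\times2^b$. Each has a shape already treated, up to transposition. Distribute the points among the rectangles uniformly at random, and then arrange each rectangle optimally. Its expected energy is $2^{a+b}E/n$. The expected total nuclear norm is therefore $\lesssim\sum_{a,b}(2^{a+b}E/n)^{1/2}\lesssim\sqrt E$.

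We now prove the Claim. We may assume $D\ge2^{40}$.

**Step 1: Selecting blocks.** Let $j_0=\lfloor\frac12\log D\rfloor$. Suppose first that the blocks with $j\le j_0$ carry at least half of the energy. Put $Z_0$ in one column and the others in one strip. Lemma 3 with $t=1$ and $q\le\sqrt D$ proves the Claim.

Otherwise, use the blocks with $j\ge j_0$, except the last nonempty block and any block with $\rho_j=0$. They are complete, and there are at most $\log D$ of them. We will select $s_j/256$ points from each. These have energy at least $s_j\rho_{j+1}^2/256=e_{j+1}/512$, so the total selected energy is at least $2^{-10}E$.

**Step 2: Choosing a common scale.** Fix such a block and omit its index. Let $\mu$ be its empirical probability measure. We use the half-open dyadic subcubes $Q$ of $[-2\rho,2\rho)^4$, and write $h_Q=2^{-l}$ for a cube at level $l$.

Call a subcube $P$ lying $i$ levels below $Q$ a *hole* of $Q$ if $\mu(P)<16^{-i}\mu(Q)/4$. Let $\beta_i(Q)$ be the fraction of these $16^i$ subcubes that are holes. Put

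$$\eta(Q)=\sum_{i\ge1}4^{-i}\beta_i(Q),\qquad a(Q)=\mu(Q)^{3/4}h_Q .$$

The function $\frac14+\frac34x-x^{3/4}$ is nonnegative for $x\ge0$ and exceeds $\frac1{12}$ for $x\le\frac14$. If $\mu(Q)>0$, average it over the values $x=16^i\mu(P)/\mu(Q)$, whose mean is 1. This gives

$$a(Q)-\sum_Pa(P)\ge a(Q)\beta_i(Q)/12,$$

which also holds if $\mu(Q)=0$. The sum of $a(Q)$ over a level is thus nonincreasing, starting from 1. Summing the inequality over all $Q$ and telescoping gives $\sum_Qa(Q)\beta_i(Q)\le12i$. Therefore

$$\sum_Qa(Q)\eta(Q)\lesssim1.\tag{4}$$

For $R=1,2,4,\dots$, let $\mathcal S_R$ be the partition into maximal cubes satisfying $\mu(Q)h_Q^4\le R^{-4}$. At level $l$, at most $\min\{16^l,16^{-l}R^4\}$ cubes violate this inequality. In all there are at most $32R^2/15$ such cubes, and splitting each adds 15 cubes to the partition. Hence

$$|\mathcal S_R|\le33R^2,\qquad\sum_{Q\in\mathcal S_R}\mu(Q)h_Q^2\le R^{-2}\sum_{Q\in\mathcal S_R}\sqrt{\mu(Q)}\le\frac6R.\tag{5}$$

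Define $\Delta(R)=R\sum_{Q\in\mathcal S_R}\mu(Q)h_Q^2\eta(Q)$. A cube of positive measure belongs to $\mathcal S_R$ only if $R\le\mu(Q)^{-1/4}h_Q^{-1}$. So (4) gives

$$\sum_R\Delta(R)\le2\sum_Qa(Q)\eta(Q)\lesssim1.$$

There are $j_0-8\gtrsim\log D$ powers of two with $1\le R\le2^{j_0-9}$, and at most $\log D$ blocks. We can therefore fix one such $R$, common to all the blocks, with

$$\sum_j\Delta_j(R)\lesssim1.\tag{6}$$

**Step 3: Arranging one block.** Put $p=D/R$ and $q=s/(256DR)$. Both are integer powers of two. We build a $D\times Rq$ array out of $R\times R$ tiles, each of size $p\times q$. It has $s/256$ entries.

Assign cubes of $\mathcal S_R$ to the tiles, using each $Q$ at most $\lfloor64R^2\mu(Q)\rfloor$ times. By (5), these allowances sum to at least $R^2$. Place the chosen cubes in depth-first order, going down successive columns of tiles. The tiles assigned to $Q$ have at most $s\mu(Q)/4$ entries in total.

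Let $u$ be the largest integer with $16^u\le\sqrt D$. Then $16^u$ divides $p$. Let $\xi_1,\dots,\xi_p$ run equally often through the lower corners of the level-$u$ subcubes of $[0,1)^4$, using the same sequence for all blocks. Give row $x$ of a tile with cube $Q$ the *site* $c_Q+4\rho h_Q\xi_x$, where $c_Q$ is the lower corner of $Q$.

List the points of the block in depth-first dyadic order. This list is $\rho$-ordered. Cut it into *runs* of length $q$, and call the first point of each run its *leader*. Every dyadic cube $P$ contains at least $\lfloor s\mu(P)/q\rfloor$ leaders. If $P$ lies $i\le u$ levels below $Q\in\mathcal S_R$, it contains at most $16^{-i}s\mu(Q)/(4q)$ sites. So unless $P$ is a hole of $Q$, it has at least as many leaders as sites.

Inside each $Q$, match sites to distinct leaders in stages $i=u,u-1,\dots,0$. At stage $i$, match as many remaining pairs as possible within each subcube $i$ levels below $Q$. After that stage, unmatched sites lie only in holes at that level, so they form a fraction at most $\beta_i(Q)$ of the sites of $Q$. After stage 0 all sites are matched. A pair matched at stage $i$ is at distance $\lesssim\rho h_Q2^{-i}$. The mean squared matching distance in $Q$ is therefore

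$$\lesssim\rho^2h_Q^2\big(\eta(Q)+4^{-u}\big).\tag{7}$$

Fill each row of each tile with the run whose leader is matched to its site.

**Step 4: Bounding the norm.** Join the arrays of the blocks side by side to form $A$. Write $A=U+V+Y+Y'$, where at each position the four terms are, respectively,

- the corner $c_Q$;
- the site minus the corner;
- the leader minus the site;
- the point minus its leader.

*The corners.* We have $\|U\|_F\lesssim\sqrt E$ by (3), and $U$ has rank at most $R$. For a power of two $r<R$, cut each column of tiles into $r$ equal parts, and replace each corner by the first corner of its part. The cuts are at the same rows in all blocks, so the whole resulting array has rank at most $r$. In block $j$ the list of corners is $\rho_j$-ordered, and each of the $Rr$ parts covers at most $s_j/(Rr)$ entries. Lemma 1 and (3) give $\varepsilon_r(U)\lesssim(Rr)^{-1/4}\sqrt E$. By (1), $\|U\|_*\lesssim\sqrt E$.

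*The offsets.* Every column of $V^{(k)}$ is, on each of the $R$ bands of rows, a multiple of $(\xi_1(k),\dots,\xi_p(k))^T$. Hence $V$ has rank at most $R$. By (5), $\|V\|_F^2\lesssim E/R$, so $\|V\|_*\lesssim\sqrt E$.

*The matching errors.* The part $Y_j$ belonging to block $j$ has at most $R$ distinct columns. By (5) and (7),

$$\|Y_j\|_*^2\le R\|Y_j\|_F^2\lesssim e_j\big(\Delta_j(R)+4^{-u}\big).$$

Since $4^{-u}\log D\lesssim1$, the Cauchy–Schwarz inequality with (3) and (6) gives $\|Y\|_*\lesssim\sqrt E$.

*The variation within runs.* For a power of two $r$ with $R\le r\le Rq$, cut each selected run of block $j$ into $r/R$ equal segments. Replacing each point by the first point of its segment turns $Y'_j$ into an array with at most $r$ distinct columns. There are $Dr$ segments, each of length at most $s_j/(Dr)$. Lemma 1 bounds the error, and hence $\varepsilon_r(Y'_j)$, by $O((Dr)^{-1/4}\sqrt{e_j})$.

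For $r=R$ the approximating array is zero, so the same bound holds for $r<R$, and $\|Y'_j\|_F\lesssim(DR)^{-1/4}\sqrt{e_j}$. Since $Rq\le2^j$, (1) gives $\|Y'_j\|_*\lesssim(2^j/D)^{1/4}\sqrt{e_j}$. Summing over $2^j\le D$ yields $\|Y'\|_*\lesssim\sqrt E$.

The four bounds prove the Claim. □

### Appendix 4: The Proof of Theorem 4

*Proof* Let $B_2$ be the Euclidean unit ball of $\mathbb R^n$ and $g$ a standard Gaussian vector. Urysohn's inequality (see Pisier 1989) states that a convex body $B$ satisfies

$$(\operatorname{vol}B/\operatorname{vol}B_2)^{1/n}\le\mathbb E\sup_{x\in B}\langle g,x\rangle\big/\mathbb E\|g\|.$$

A standard Gaussian $d_1\times d_2$ matrix $G$ has expected spectral norm at most $\sqrt{d_1}+\sqrt{d_2}$ (Davidson and Szarek 2001). So the nuclear unit ball $B_*$ has $(\operatorname{vol}B_*)^{1/n}\lesssim\sqrt{d_1}/n$. The Gaussian density is at most 1. Thus for $t>0$ and an absolute constant $c_0$,

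$$\mathbb Ee^{-t\|G\|_*}\le n!\,t^{-n}\operatorname{vol}B_*\le(c_0\sqrt{d_1}/t)^n .$$

Let the $w_k$ be independent standard Gaussian vectors. Apply Markov's inequality with $t=\sqrt n/b$, and take a union bound over at most $n^n$ matrixizations. We obtain

$$\Pr\Big\{\min_{\mathcal M}\sum_k\|\mathcal M(w_k)\|_*\le bK\sqrt n\Big\}\le n^n\Big(\frac{ec_0b}{\sqrt{d_2}}\Big)^{nK}=\Big(\frac{ec_0b}{\kappa}\Big)^{nK}.$$

For $b=\kappa/(4ec_0)$ this is at most $1/4$. Also $\sum_k\|w_k\|^2\le2Kn$ with probability at least $1/2$, and then $\sum_k\|w_k\|\le K\sqrt{2n}$. □

### Appendix 5: The Proof of Theorem 5

*Proof* In this appendix, implied constants may depend on $K$. Since $\Lambda_K\ge1$, we may assume that $L$, and hence $n$, is large. By Theorem 4 we may also assume $\kappa\le\sqrt L$, so that $d_2\le n^{2/K+o(1)}$.

**Step 1: The points.** Let $\lambda$ be the power of two in $[\log\log n,2\log\log n)$. Put $\theta=\lambda^{-4}$ and $T=\lambda^{2000}$. We form one *group* for each power $J$ of $K$ with

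$$\max\{\sqrt{\log n},\ 4K\log(2+1/\kappa)\}\le J\le(\log n)/20.\tag{8}$$

The ratio of the two endpoints is $\gtrsim2^{L/2}$. The number $G$ of groups therefore satisfies $L\lesssim G\le\lambda$. Every fixed power of $\lambda$ is $o(\sqrt J)$.

Choose greedily a set of $GT$ integers in $[1,(GT)^3]$ whose nonzero differences are all distinct. Give each group $T$ of these integers, without repetition. Group $J$ has one *class* $j=J+\lambda\sigma$ for each of its integers $\sigma$. The points of class $j$ will lie in $\Omega_j=2^jn^{-1/2}[1,2)^K$.

For group $J$, choose integers $t_1<\dots<t_I$ with

$$t_1=400\log\lambda,\qquad t_I=\Big\lfloor\frac{\log n-2J}K-\sqrt J\Big\rfloor,\qquad1.1\le\frac{t_{i+1}}{t_i}\le1.2 .$$

They are obtained by rounding a geometric progression of ratio close to $1.15$, and $I\lesssim\lambda$. Put $\delta_i=2^{-t_i}$ and $\alpha_i=\lambda^{-8}\delta_i^2$. Since $t_i\ge t_1$ and $t_i\ge40i\log\lambda$,

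$$\alpha_i\ge\delta_i^{2.1},\qquad\theta^{-i}\le\delta_i^{-0.1}.\tag{9}$$

Divide each $\Omega_j$ into $\delta_i^{-K}$ equal *$i$-cubes*, and regard $\Omega_j$ itself as a 0-cube. Inside each $(i-1)$-cube, partition the $i$-cubes into batches of size $1/\theta$. One cube of every batch will be *marked* in Step 2. A cube *survives* if it and all its ancestors of positive level are marked. Exactly $\theta^i\delta_i^{-K}$ of the $i$-cubes in $\Omega_j$ survive.

At the center of each surviving $I$-cube of class $j$, put

$$m_j=\big\lfloor n4^{-j}\delta_I^K\theta^{-I}/(GT)\big\rfloor$$

points. The choice of $t_I$ gives $1\le m_j\le2^{o(J)}$. Each class has energy $\asymp1/(GT)$, each group has energy $\asymp1/G$, and fewer than $n$ points have been used. Let all remaining points be zero. The corresponding vectors satisfy $\sum_k\|w_k\|\lesssim1$.

**Step 2: The marks.** Fix a group and a level $i$. Put $R=1/\alpha_i$ and $H=\theta R=\lambda^4\delta_i^{-2}$. A *label* consists of a power of two in $[1/n,4]$, called its weight, and $K$ binary strings of length $H$. There are at most $2^{(K+1)H}$ labels. Two labels with weights $p,q$, whose $k$th strings differ in $h_k$ places, *decode* to the point

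$$\sqrt{\lambda pq}\,\big(\cos(\pi h_k/H)\big)_{k=1}^K.$$

Two lists of $R$ labels give $R^2$ decoded points. They *hit* an $i$-cube if one of these points is within one side length of the cube. We can choose the marks so that

$$\text{any two lists hit }O(\theta R^2)\text{ marked }i\text{-cubes of the group.}\tag{10}$$

To see this, mark a uniformly random cube in each batch, independently. A point hits $O(1)$ cubes, so fixed lists hit $O(R^2)$ cubes. The number $X$ of marked cubes among them is a sum of independent Bernoulli variables with mean $O(\theta R^2)$. Hence $\mathbb E2^X\le\exp(O(\theta R^2))$. There are at most $2^{2(K+1)\theta R^2}$ pairs of lists, so Markov's inequality and a union bound give (10). Fix such marks for every group and level.

**Step 3: Weights from an arrangement.** Let $A$ be any arrangement of the points. We must show $\sum_k\|A^{(k)}\|_*\gtrsim\sqrt G$. Since $G\le\lambda$, we may suppose that this sum is at most $\sqrt\lambda$. The singular value decompositions give

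$$A^{(k)}_{xy}=\langle u_{kx},v_{ky}\rangle,\qquad\sum_{k,x}\|u_{kx}\|^2=\sum_{k,y}\|v_{ky}\|^2\le\sqrt\lambda .$$

Let $p_x$ be $1/d_1+\lambda^{-1/2}\sum_k\|u_{kx}\|^2$, rounded up to a power of two. Define $q_y$ in the same way from $d_2$ and the $v_{ky}$. Both $p$ and $q$ have total mass in $[1,4]$. Let $\nu$ be their product measure on the positions. Then

$$\|A_{xy}\|^2\le\lambda p_xq_y.\tag{11}$$

After scaling the factors and adding two orthogonal coordinates, we can write $A^{(k)}_{xy}=\sqrt{\lambda p_xq_y}\,\langle\tilde u_{kx},\tilde v_{ky}\rangle$ with unit vectors.

Call a position *regular* if $\|A_{xy}\|^2\ge\lambda^{-2}p_xq_y$. The other positions have total energy at most $16\lambda^{-2}$. A regular position of class $j$ satisfies

$$p_xq_y\lesssim\lambda^24^j/n,\qquad\log(np_xq_y)=2j+O(\log\lambda).\tag{12}$$

For a surviving $i$-cube $Z$, let $[Z]$ be the set of regular positions whose points lie in $Z$. The surviving $i$-cubes of a class contain equally many points. Thus $\nu[Z]\lesssim\lambda^2\theta^{-i}\delta_i^K/(GT)$. Using (9) and $K\ge5$, we get

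$$\nu[Z]\le\delta_i^{4.9}.\tag{13}$$

A position $(x,y)\in[Z]$ is *row-heavy at level $i$* if $q\{y':(x,y')\in[Z]\}>\alpha_i$. It is *column-heavy* if $p\{x':(x',y)\in[Z]\}>\alpha_i$. It is *light* if it is neither.

**Step 4: Light positions are rare.** Let $F$ be the set of positions of one group that are light at level $i$. We show that $\nu(F)\lesssim\theta$.

Sample $R$ rows and $R$ columns independently, with probabilities proportional to $p$ and $q$. Independently, choose $H$ standard Gaussian vectors for each $k$. Label row $x$ by $p_x$ and the signs of the inner products of the $\tilde u_{kx}$ with these vectors. Label the columns likewise.

A random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$. So at a fixed regular position of class $j$, the decoded point has mean squared error

$$\lesssim\lambda p_xq_y/H\lesssim\lambda^{-1}\big(\delta_i2^jn^{-1/2}\big)^2 .$$

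It is therefore within one side length of the true $i$-cube with probability at least $3/4$.

Condition on a given sampled pair being a position of $F$, with cube $Z$. The expected number of the $R^2$ sampled pairs that lie in $[Z]$ is at most

$$1+2R\alpha_i+R^2\nu[Z]\le4,$$

by lightness, (9) and (13). With probability at least $3/4$, that number is at most 16.

Count the sampled pairs that lie in $F$, decode to within one side length of their cube $Z$, and have at most 16 sampled pairs in $[Z]$. The expected count is at least $R^2\nu(F)/32$. Every such $Z$ is marked and hit, so by (10) the count is always $O(\theta R^2)$. This proves $\nu(F)\lesssim\theta$.

**Step 5: The heavy direction rarely switches.** Let $Z'\subset Z$ be surviving cubes at levels $i+1$ and $i$. The row-heavy positions of $[Z']$ lie in rows of total weight at most $\nu[Z']/\alpha_{i+1}$. The column-heavy positions of $[Z]$ lie in columns of total weight at most $\nu[Z]/\alpha_i$. Multiply these bounds and sum over $Z'$. The positions of the group that are row-heavy at level $i+1$ and column-heavy at level $i$ have measure at most

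$$\frac{16\,\delta_i^{4.9}}{\alpha_i\alpha_{i+1}}\le16\,\delta_i^{4.9-2.1-2.52}\lesssim\theta.$$

Discard these positions for all $i$, together with the irregular positions and those that are light at some level. By (11), each group loses energy $O(\lambda I\theta+\lambda^{-2})=O(\lambda^{-2})=o(1/G)$.

At level $I$, each $[Z]$ has at most $2^{o(J)}$ positions. By (8), (12) and $q_y\ge1/d_2$, their rows have total weight at most

$$4^{J+o(J)}d_2/n\le n^{-0.9+2/K+o(1)}.$$

On the other hand,

$$\alpha_I=n^{-2/K}2^{4J/K+o(J)}\ge n^{-2/K}.\tag{14}$$

Since $4/K<0.9$, no position is column-heavy at level $I$. By downward induction, every remaining position is row-heavy at every level.

**Step 6: Different groups use different columns.** Let $(x,y)$ be a remaining position of group $J$. At most $2^{o(J)}$ regular positions share its row and its $I$-cube. By (12), their column weights differ by factors $\lambda^{O(1)}$. Row-heaviness gives $q_y\ge\alpha_I2^{-o(J)}$. From (8) and (14),

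$$\log(d_2q_y)\ge2\log\kappa+4J/K-o(J)>3J/K.$$

Also $\log(d_2q_y)\le\log(np_xq_y)\le3J$. The intervals $(3J/K,3J]$ are disjoint, so the remaining positions of different groups lie in different columns.

**Step 7: Different groups use essentially different rows.** The threshold $\alpha_1=\lambda^{-808}$ is the same for all groups. Let $\mathcal B$ be the set of integers $\log q_y$ that occur at remaining positions. For $b\in\mathcal B$, row-heaviness at level 1 and (12) show that the columns with $|\log q_y-b|\le O(\log\lambda)$ have total weight greater than $\alpha_1$. Each column is counted for $O(\log\lambda)$ values of $b$. Hence $|\mathcal B|\lesssim\lambda^{808}\log\lambda$.

Suppose that remaining positions of classes $j=J+\lambda\sigma$ and $j'=J'+\lambda\sigma'$ share a row, where $J\ne J'$. By (12),

$$2(J-J')+2\lambda(\sigma-\sigma')=b-b'+O(\log\lambda)\qquad\text{for some }b,b'\in\mathcal B.$$

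For large $\lambda$, the values $J,J',b,b'$ determine the nonzero integer $\sigma-\sigma'$. Since all nonzero differences are distinct, they determine both classes. At most $2G^2|\mathcal B|^2=o(T)$ classes are thus involved in such a coincidence. Discard them.

Each group still has energy $\gtrsim1/G$, and the groups now occupy disjoint sets of rows and disjoint sets of columns. The nuclear norm of a matrix is at least the sum of the nuclear norms of submatrices placed in this way. Each of those is at least the corresponding Frobenius norm, so

$$\sum_k\|A^{(k)}\|_*\gtrsim G\cdot G^{-1/2}\gtrsim\sqrt L .$$

Since $A$ was arbitrary and $\sum_k\|w_k\|\lesssim1$, the theorem follows. □

## References

Alexander, Y., De La Vega, N., Razin, N., & Cohen, N. (2023). What makes data suitable for a locally connected neural network? A necessary and sufficient condition based on quantum entanglement. arXiv:2303.11249.

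Birman, M. S., & Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, *2*, 295–317.

Charikar, M. (2002). Similarity estimation techniques from rounding algorithms. In *Proceedings of STOC* (pp. 380–388).

Chevallier, J. (2018). Uniform decomposition of probability measures: Quantization, clustering and rate of convergence. *Journal of Applied Probability*, *55*, 1037–1045.

Davidson, K. R., & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the geometry of Banach spaces* (Vol. 1, pp. 317–366). North-Holland.

Dereich, S., Scheutzow, M., & Schottstedt, R. (2013). Constructive quantization: Approximation by empirical measures. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, *49*, 1183–1203.

Hochman, M., & Shmerkin, P. (2012). Local entropy averages and projections of fractal measures. *Annals of Mathematics*, *175*, 1001–1059.

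Koike-Akino, T., Liu, J., & Wang, Y. (2026). EinSort: Sorting is all we need for tensorizing LLM. arXiv:2606.08565.

Luo, L., Xie, Y., Zhang, Z., & Li, W. J. (2015). Support matrix machines. In *Proceedings of ICML* (pp. 938–947).

Ma, D., & Chen, S. (2019). 2D compressed learning: Support matrix machine with bilinear random projections. *Machine Learning*, *108*, 2035–2060.

Pisier, G. (1989). *The volume of convex bodies and Banach space geometry*. Cambridge University Press.

Platzman, L. K., & Bartholdi, J. J. (1989). Spacefilling curves and the planar travelling salesman problem. *Journal of the ACM*, *36*, 719–737.

Tsakiris, M. C. (2022). Ladder matrix recovery from permutations. arXiv:2207.10864.

Wang, Z., & Chen, S. (2007). New least squares support vector machines based on matrix patterns. *Neural Processing Letters*, *26*, 41–56.

Wang, Z., Zhu, C., Gao, D., & Chen, S. (2013). Three-fold structured classifier design based on matrix pattern. *Pattern Recognition*, *46*, 1532–1555.

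Zhu, Y., et al. (2021). Converting tabular data into images for deep learning with convolutional neural networks. *Scientific Reports*, *11*, 11325.
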